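# The Optimal Accuracy-Privacy Trade-off of Average Consensus over Directed and Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a network can average its data under differential privacy when its links are one-way, vary with time, and are all read by an eavesdropper who may collude with some agents. The agents run an arbitrary initialization over a given sequence of graphs and then compute in public. For every graph sequence and every family of coalitions, the least mean-square error at the privacy level of the centralized Gaussian or Laplace mechanism is exactly $\tau$ times the centralized error. Here $\tau\in[1,n]$ is the value of an explicit covering linear program. The lower bound holds for every efficient algorithm, whatever cryptography it uses, and the matching algorithm needs only the security of the Paillier cryptosystem. In particular, against $t$ colluding agents, $t+1$ rounds of initialization give the centralized accuracy on every sequence of strongly connected digraphs, of any size. On a directed cycle with more than $2t$ agents, $t$ rounds give no gain at all over independent local noise.

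## 1 Introduction

Average consensus lets $n$ agents compute the mean of their data through local communication, and it is a building block of distributed estimation and optimization. Its messages also expose those data. Differential privacy [2] limits the exposure at a cost in accuracy. Nozari, Tallapragada and Cortés [3] found that, within a class of noisy consensus iterations, it is best to perturb each datum once with independent noise. The mean-square error is then $n$ times that of a trusted center. A loss of this order is unavoidable against a computationally unbounded adversary who reads every message [4, 5].

Wang, Liu, Guo, Qiao and Wu [1] showed that a short encrypted initialization can almost remove this loss. Neighboring agents exchange two rounds of Paillier ciphertexts to build masks that sum to zero, and then run consensus in plaintext. The construction needs two-way links, and its extension to directed and time-varying graphs is left open in [1]. Its differential privacy theorems concern an outside eavesdropper, and its Laplace version relies on a designated secure agent.

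Several other works use correlated noise. Pairwise secret Gaussian masks approach the centralized accuracy, with a loss that depends on the colluding agents [6, 7, 8]. Pathegama, Avasarala, Cadambe and Ziani [9] approach the centralized optimum under pure differential privacy, taking the correlated noise as given. Masking schemes for exact averaging assume private links [10], or protect against curious agents who see only their own links [11]. For trust graphs, Ghazi, Kumar, Manurangsi and Wang [12] allocate noise by a linear program, but their upper and lower bounds can differ by a factor of order $\sqrt n$. These results do not say what can be achieved when all correlations must be created over public one-way links.

Restricted interaction has also been studied in cryptography. An adversary may be able to rerun part of a protocol on inputs of its choice, and so learn a residual function [13, 14]. The protocols in those works assume keys or correlated randomness distributed in advance. Without such a setup, two rounds of broadcast suffice for secure computation [15, 16], and later work replaces broadcast by complete point-to-point communication [17, 18].

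This paper solves the directed and time-varying averaging problem of [1], with arbitrary coalitions of curious agents and a matching converse. The contributions are as follows.

- We identify a number $\tau$, determined by the graphs and the coalitions, that is exactly the ratio of the optimal distributed error to the centralized error (Theorem 5).
- The lower bound is an efficient attack. It requires no assumption and applies to encrypted, nonlinear and biased algorithms (Theorem 4).
- The algorithm rests on a distributed veto mechanism that needs no round trips (Theorem 1). No agent is designated as secure, and an honest majority is not needed.
- On strongly connected graphs, $t+1$ rounds of initialization give the centralized accuracy against $t$ colluding agents, and this number cannot be reduced. The same rounds suffice to reproduce any efficient centralized private mechanism, including those for optimization (Corollaries 1 and 2).

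Section 2 formulates the problem and defines $\tau$. Section 3 presents the veto mechanism, and Section 4 builds the consensus algorithm from it. Section 5 establishes optimality. Section 6 gives examples, and Section 7 concludes. The longer proofs are in the appendices.

**Notation.** The agent set is $\mathrm V=\{1,\dots,n\}$, with $n\ge2$. For a family $(\omega_i)$ and $S\subseteq\mathrm V$, we write $\omega_S=(\omega_i)_{i\in S}$. For a digraph $\mathrm H$, the graph $\mathrm H-C$ is obtained by deleting the vertices in $C$. A *component* is a strongly connected component.

The security parameter is $\lambda$, and the network is fixed as $\lambda\to\infty$. *Efficient* means probabilistic polynomial time, with polynomial advice allowed. A function is *negligible*, written $\mathrm{negl}(\lambda)$, if it decays faster than every inverse polynomial. Two random variables indexed by $\lambda$ are *indistinguishable* if every efficient test accepts them with probabilities that differ negligibly.

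## 2 Problem Statement

### 2.1 Preliminaries

Agent $i$ holds a datum $d_i\in\mathbb Q$ and an independent private random tape $\rho_i$. Put $\omega_i=(d_i,\rho_i)$ and $d^*=\frac1n\sum_i d_i$. No keys are distributed in advance. Let $\mathrm G(r)=(\mathrm V,\mathrm E(r))$, $r=1,\dots,R$, be arbitrary digraphs. An *algorithm* consists of three efficient stages.

1. **Initialization.** In round $r$, agent $i$ sends a message along each link $(i,j)\in\mathrm E(r)$. The message depends on $\omega_i$ and on the messages that $i$ received in earlier rounds.
2. **Release.** After round $R$, agent $i$ publishes a string $y_i$, computed from $\omega_i$ and all the messages it received.
3. **Public phase.** The common output $x$ is computed from the *transcript*, which consists of all messages and releases.

Coins for the public phase can be included in the releases. That phase can be carried out by flooding, which ends in finite time when the later graphs are jointly strongly connected. The algorithms of [1] have this form, with $R=2$ and $x=\frac1n\sum_i y_i$. Proposition 4 treats a formulation with no division into stages.

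Let $\mathcal C$ be a nonempty family of proper subsets of $\mathrm V$, called *coalitions*. All agents follow the algorithm. The *view* of $C\in\mathcal C$ consists of the whole transcript together with $\omega_C$, so $C=\emptyset$ is the outside eavesdropper. For $0\le t<n$, let $\mathcal C_t$ be the family of all sets of at most $t$ agents. An algorithm may depend on the graphs and on $\mathcal C$, but it does not know which coalition is present.

Since the view contains ciphertexts, we use computational differential privacy [4, 19].

**Definition 1.** A *privacy profile* $\mathcal P$ is a set of triples $(\mu,\epsilon,\delta)$ with $\mu>0$, $\epsilon\ge0$ and $0\le\delta<1$. An algorithm is *$\mathcal P$-private against $\mathcal C$* if
$$
\mathbb P\big(\mathscr T(\mathrm{View}_C(\mathbf d))=1\big)\le e^{\epsilon}\,\mathbb P\big(\mathscr T(\mathrm{View}_C(\mathbf d'))=1\big)+\delta+\mathrm{negl}(\lambda) \tag{1}
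$$
for every triple in $\mathcal P$, every $C\in\mathcal C$, every efficient test $\mathscr T$, and all $\mathbf d,\mathbf d'$ that differ at a single agent outside $C$, by at most $\mu$.

A single triple gives $(\epsilon,\delta)$-differential privacy under $\mu$-adjacency. The *error* of an algorithm is
$$
\mathrm{Err}=\sup_{\mathbf d\in\mathbb Q^n}\ \limsup_{\lambda\to\infty}\ \mathbb E|x-d^*|^2 .
$$

### 2.2 Problem Definition

A noise law $\nu$ *meets* $\mathcal P$ if $\xi\sim\nu$ satisfies
$$
\mathbb P(\xi\in A)\le e^\epsilon\,\mathbb P(\xi+s\in A)+\delta \tag{2}
$$
for all $(\mu,\epsilon,\delta)\in\mathcal P$, all $|s|\le\mu$ and all Borel sets $A$. Let $v(\mathcal P)$ be the infimum of $\mathbb E\xi^2$ over these laws. A center that publishes $d^*+\xi/n$ has optimal error $v(\mathcal P)/n^2$. One-shot perturbation by independent noises has optimal error $v(\mathcal P)/n$.

Write $\mathcal P_\nu$ for the set of all triples that $\nu$ meets. A $\mathcal P_\nu$-private algorithm thus provides every differential privacy guarantee of the centralized mechanism with noise $\nu$.

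**Proposition 1 (Centralized benchmark).** *If $\nu$ is a centered Gaussian or Laplace law, then $v(\mathcal P_\nu)=\mathrm{Var}(\nu)$.*

*Proof.* We use an anti-concentration argument, as in [20]. The density of $\nu$ is symmetric and unimodal, so $(\mu,0,\delta_\mu)\in\mathcal P_\nu$ with $\delta_\mu=\nu([-\mu/2,\mu/2])$. If the law of $\xi$ meets $\mathcal P_\nu$, then
$$
\mathbb P(|\xi|<\mu/2)\le\mathbb P(\xi\le\mu/2)-\mathbb P(\xi+\mu\le\mu/2)\le\delta_\mu
$$
for every $\mu>0$. Integrating the tails gives $\mathbb E\xi^2\ge\mathrm{Var}(\nu)$. The law $\nu$ attains this value. ∎

**Problem Statement.** Given the graphs, $\mathcal C$ and $\mathcal P$, determine the infimum $\mathrm{Err}^*$ of the error over all algorithms that are $\mathcal P$-private against $\mathcal C$.

The answer is expressed through one digraph. A *journey* is a directed path whose successive links are used in strictly increasing rounds. The *influence graph* $\mathrm H$ has an edge $(j,i)$, for $j\ne i$, if there is a journey from $j$ to $i$. It need not be transitive. Put
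$$
\mathrm N[i]=\{i\}\cup\{j:(j,i)\in\mathrm H\},\qquad \mathrm N[S]=\bigcup_{i\in S}\mathrm N[i].
$$
By induction on the rounds, everything that agent $i$ sends or releases is a function of $\omega_{\mathrm N[i]}$.

**Definition 2.** A *cell* is a pair $(C,K)$, where $C\in\mathcal C$ and $K$ is a component of $\mathrm H-C$. Let $D(C,K)$ be the set of vertices of $\mathrm H-C$ that have a path to $K$ in $\mathrm H-C$, including those of $K$. A set $B\subseteq\mathrm V$ *covers* the cell if
$$
B\cap K\ne\emptyset\qquad\text{and}\qquad B\subseteq \mathrm N[D(C,K)].
$$
The *covering number* is
$$
\tau=\min\Big\{\sum_{\emptyset\ne B\subseteq \mathrm V}p_B\ :\ p_B\ge0,\ \ \sum_{B\text{ covers }(C,K)}p_B\ge1\ \text{ for every cell }(C,K)\Big\}. \tag{3}
$$

Unit weights on all singletons are feasible, so $1\le\tau\le n$. In the algorithm below, $p_B$ is the amount of noise generated jointly by the agents of $B$. Covering is the condition under which that noise protects $K$ from $C$.

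## 3 Distributed Veto Mechanism

In this section a *committee* $B\subseteq\mathrm V$ publishes a function of its members' private inputs, although some members may never hear from one another.

**Assumption 1.** There exist a semantically secure public-key encryption scheme and a two-message oblivious transfer protocol secure against parties who follow the protocol.

Both follow from the semantic security of the Paillier cryptosystem [21]. For oblivious transfer, the receiver encrypts its choice bit $b$, and the sender returns a rerandomized encryption of $a_0+b(a_1-a_0)$. We use two known consequences of Assumption 1.

**(F1) Garbled circuits [22, 23].** A circuit $F$ on $\ell$ input bits can be efficiently converted into a garbled circuit and $2\ell$ labels, one for each value of each input bit. For an input $m$, the garbled circuit and the $\ell$ labels of $m$ efficiently yield $F(m)$, except with negligible probability. If $m$ is independent of the garbling coins, these objects can be efficiently simulated, up to indistinguishability, from $F(m)$ and a size bound on $F$.

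**(F2) Two-round computation [15, 16].** For every efficient deterministic function $f$ of inputs $s_B$, there is a two-round broadcast protocol without setup, with the following properties. Member $i$, with coins $r_i$, computes a first message $m_i$ from $(s_i,r_i)$. It computes a second message $m_i'$ from $(s_i,r_i)$ and $m=(m_j)_{j\in B}$. The value $f(s_B)$ can be efficiently decoded from $(m,m')$, except with negligible probability. For every $U\subseteq B$, the tuple $(m,m',r_U)$ can be efficiently simulated, up to indistinguishability, from $s_U$ and $f(s_B)$.

The cited theorems give the output to the participants and allow any number of curious parties. To obtain public decoding, add a dummy participant with no input. One member draws the dummy's coins and appends them to its own first message. Security against $U$ together with the dummy then gives (F2). We pad messages and secret keys to fixed lengths.

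In our network, member $i$ cannot compute $m_i'$, because it may not know $m$. It will release a garbled circuit for $m\mapsto m_i'$ instead. The public must obtain the labels of the true $m$, while the other labels stay hidden. To arrange this, each agent that knows a bit of $m$ vetoes its wrong value. Layers of encryption carry the veto along paths of $\mathrm H$, including paths that no message had time to travel.

---

**Algorithm 1: Distributed Veto (DiVeto) Mechanism**

**Input:** A committee $B$, a function $f$, and inputs $s_i$ for $i\in B$.

1. Each member $i$ computes $m_i$ as in (F2). Let $m[1],\dots,m[\ell]$ be the bits of $m$. Each agent $i\in\mathrm V$ generates independent pairs of public and secret keys
$$
(pk_{i,h}^{k,b},\,z_{i,h}^{k,b}),\qquad 0\le h<n,\quad 1\le k\le\ell,\quad b\in\{0,1\}.
$$
2. In every round, each agent sends its public keys, its first message if it has one, and everything it has received. Agent $i$ thus obtains these items from all of $\mathrm N[i]$. It *sees* position $k$ if that position belongs to $m_j$ for some $j\in B\cap\mathrm N[i]$.
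3. Each member $i$ garbles its circuit $m\mapsto m_i'$. Denote the label of value $b$ at position $k$ by $z_{i,n}^{k,b}$. The member releases $m_i$ and the garbled circuit.
4. Each agent $i$ releases every $z_{i,0}^{k,b}$, except those for which it sees $k$ and $b\ne m[k]$.
5. For $1\le h<n$, and also for $h=n$ if $i\in B$, agent $i$ releases a *lock* of each $z_{i,h}^{k,b}$. To form the lock, it splits this string into random XOR shares, one for each $j\in\mathrm N[i]$, and encrypts share $j$ under $pk_{j,h-1}^{k,b}$.

**Output:** Open the locks with $b=m[k]$ in increasing order of $h$, evaluate the garbled circuits, and decode $f(s_B)$.

---

Call a member $i\in B$ *shielded from $C$* if $i\notin C$ and $B$ covers the cell $(C,K)$ with $i\in K$.

**Theorem 1 (Committee Computation).** *Under Assumption 1, the releases of Algorithm 1 efficiently yield $f(s_B)$, except with negligible probability. For every $C\in\mathcal C$, the view of $C$ can be efficiently simulated, up to indistinguishability, from $f(s_B)$ and the inputs of the members that are not shielded from $C$.*

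The proof is in Appendix A.

**Remark 1.** Garbling the second message and secret-sharing its labels is an idea used for complete networks in [17, 18]. The layered locks resemble Yao's secret sharing for monotone circuits. Here they are generated without a dealer, and each agent uses only the public keys that reach it. A single path of honest agents is enough to carry a veto.

## 4 DiVeto-based Average Consensus

### 4.1 Algorithm

Fix an optimal solution $(p_B)$ of (3) and a centered noise law $\nu$ of finite variance. Call a law *samplable* if an efficient procedure outputs an integer $\zeta$ that can be coupled with a variable $\xi$ of that law so that
$$
\mathbb E|\zeta-2^{2\lambda}\xi|^2\le1. \tag{4}
$$
Gaussian laws, differences of gamma laws, and the staircase laws of [24] are samplable, by truncation and numerical inversion of distribution functions.

We divide the noise into parts with laws $\nu_p$, in one of three ways.

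- **Gaussian.** If $\nu=\mathcal N(0,\sigma^2)$, let $\nu_p=\mathcal N(0,p\sigma^2)$.
- **Laplace.** If $\nu$ is Laplace with scale $\sigma$, let $\nu_p$ be the law of the difference of two independent gamma variables with shape $p$ and scale $\sigma$.
- **Integral weights.** If all $p_B$ are integers, let $\nu$ be any samplable law and let $\nu_p$ be its $p$-fold convolution.

In each case $\nu_0$ is the point mass at zero, $\nu_1=\nu$, $\nu_p*\nu_{p'}=\nu_{p+p'}$, and $\mathrm{Var}(\nu_p)=p\,\mathrm{Var}(\nu)$.

Let $\mathcal B$ consist of the sets with $p_B>0$ together with all two-element sets. Put $\Lambda=2^{2\lambda}$ and $Q=2^{3\lambda}$.

---

**Algorithm 2: DiVeto-based Average Consensus**

**Input:** Data $d_i$, weights $(p_B)$ and a noise law $\nu$.

1. Agent $i$ sets $q_i=\lfloor\Lambda d_i\rfloor$. For the committees $B\in\mathcal B$ containing $i$, it draws shares $s_{i,B}\in\mathbb Z_Q$, uniformly subject to $\sum_{B\ni i}s_{i,B}\equiv q_i \pmod Q$. It also draws independent uniform seeds $u_{i,B}$.
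2. For all $B\in\mathcal B$ in parallel, the agents run independent copies of Algorithm 1 on the inputs $(s_{i,B},u_{i,B})$, with the function
$$
f_B=\sum_{i\in B}s_{i,B}+\zeta_B+\gamma_B \pmod Q.
$$
Here $\zeta_B$ is the output of the sampler for $\nu_{p_B}$, and $\gamma_B$ is uniform on $\{0,\dots,2^\lambda-1\}$. They are computed from disjoint parts of $\bigoplus_{i\in B}u_{i,B}$.
3. The releases are flooded. Each agent takes the representative of $\sum_B f_B$ in $[-Q/2,Q/2)$, divides it by $n\Lambda$, and clips the result to $[-\lambda,\lambda]$.

**Output:** The resulting common value $x$, or $0$ if decoding fails.

---

Input splitting and noise division are standard, and they are combined with a different linear program in [12]. The small terms $\gamma_B$ serve only to hide rounding errors.

### 4.2 Privacy and Accuracy Analysis

The next two theorems hold under Assumption 1 and are proved in Appendix B.

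**Theorem 2 (Differential Privacy).** *Algorithm 2 is $\mathcal P_\nu$-private against $\mathcal C$.*

**Theorem 3 (Accuracy).** *Algorithm 2 satisfies $\mathrm{Err}\le\tau\,\mathrm{Var}(\nu)/n^2$.*

**Remark 2.** Each agent performs $O(n^2\ell)$ encryptions per committee. The total cost is polynomial in $n$, $\lambda$ and $|\mathcal B|$, but it is far above the cost of the mechanism in [1]. The purpose of Algorithm 2 is to establish the optimal trade-off.

## 5 Optimality of the Trade-off

### 5.1 Lower Bound

**Theorem 4 (Lower Bound).** *For all graphs $\mathrm G(1),\dots,\mathrm G(R)$, all $\mathcal C$ and all $\mathcal P$, every algorithm that is $\mathcal P$-private against $\mathcal C$ satisfies*
$$
\mathrm{Err}\ge\tau\,v(\mathcal P)/n^2 .
$$

The proof, in Appendix C, does not use Assumption 1. The adversary replays the recorded messages of $D(C,K)$ to simulated copies of the other agents. This lets it estimate conditional expectations of the output without breaking any encryption. The difference of two such expectations estimates a datum in $K$. Privacy then forces the variances in the orthogonal decomposition of the output error, once normalized, to satisfy the constraints of (3).

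**Theorem 5 (Trade-off).** *Let Assumption 1 hold. For all graphs, all $\mathcal C$, and every centered Gaussian or Laplace law $\nu$, the optimal error under $\mathcal P_\nu$-privacy is*
$$
\mathrm{Err}^*=\tau\,\frac{\mathrm{Var}(\nu)}{n^2}. \tag{5}
$$
*If $\mathcal P=\{(\mu,\epsilon,0)\}$ with $\epsilon>0$, and (3) has an integral optimal solution, then $\mathrm{Err}^*=\tau\,v(\mathcal P)/n^2$. Algorithm 2 attains both values.*

*Proof.* Equation (5) follows from Proposition 1 and Theorems 2–4. For the second claim, use the staircase law. By [24], it minimizes $\mathbb E\xi^2$ among the laws that meet $\{(\mu,\epsilon,0)\}$. ∎

**Remark 3.** For any other profile $\mathcal P$, let $\nu$ be a Gaussian or Laplace law that meets it. Then
$$
\tau\,v(\mathcal P)\le n^2\,\mathrm{Err}^*\le\tau\,\mathrm{Var}(\nu).
$$
The ratio of these bounds is the loss that $\nu$ already incurs at a trusted center. It does not depend on the network or on the coalitions.

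### 5.2 Consequences

Let $\mathrm H^{\leftrightarrow}$ be the undirected graph that joins $i$ and $j$ when both $(i,j)$ and $(j,i)$ are edges of $\mathrm H$. Its *fractional clique cover number* is the least total weight on cliques that gives every vertex weight at least one.

**Proposition 2 (Values of $\tau$).**

1. *For each $C\in\mathcal C$, the number of components of $\mathrm H-C$ is at most $\tau$, with equality if $\mathcal C=\{C\}$. In particular, against an eavesdropper alone, $\tau$ is the number of components of $\mathrm H$.*
2. *For $\mathcal C=\mathcal C_t$, we have $\tau=1$ if $\mathrm H-C$ is strongly connected for every $C\in\mathcal C_t$. Otherwise $\tau\ge2$.*
3. *The fractional clique cover number of $\mathrm H^\leftrightarrow$ is at least $\tau$. Equality holds for $\mathcal C=\mathcal C_t$ when $t$ is at least the maximum in-degree of $\mathrm H$.*

*Proof.* (1) Suppose $B$ covers both $(C,K)$ and $(C,K')$. Since $\mathrm N[D(C,K)]\setminus C=D(C,K)$, a vertex of $K'$ has a path to $K$ in $\mathrm H-C$. The reverse also holds, so $K=K'$. Hence each component requires its own unit of weight. If $\mathcal C=\{C\}$, one singleton from each component suffices.

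(2) Under the connectivity condition, each cell has $K=\mathrm V\setminus C$. For $c\in C$, the graph $\mathrm H-(C\setminus\{c\})$ is strongly connected, so $c$ has an edge into $K$. Thus $B=\mathrm V$ covers every cell. If the condition fails, part (1) gives $\tau\ge2$.

(3) A clique containing $i$ lies in $\mathrm N[i]$, so it covers every cell with $i\in K$. This proves the inequality. For equality, note that $(\mathrm N[i]\setminus\{i\},\{i\})$ is a cell under the stated condition. A set $B$ covers it exactly when $i\in B\subseteq\mathrm N[i]$. For a fixed $B$, the agents $i$ with this property form a clique. Moving the weight $p_B$ to that clique gives a fractional clique cover. ∎

**Corollary 1 (Rounds of Initialization).** *Let $\mathcal C=\mathcal C_t$. If every $\mathrm G(r)$ is strongly connected and $R\ge t+1$, then $\tau=1$. On the directed cycle with $R\le t$ and $n>2R$, we have $\tau=n$.*

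*Proof.* Let $|C|\le t$, and partition $\mathrm V\setminus C$ into nonempty sets $A$ and $A'$. The set reached from $A$ by journeys gains a vertex in every round until it equals $\mathrm V$. After $t+1$ rounds it therefore meets $A'$, so $\mathrm H$ has an edge from $A$ to $A'$. Hence $\mathrm H-C$ is strongly connected, and Proposition 2(2) applies.

On the directed cycle with $n>2R$, the graph $\mathrm H$ has in-degree $R$ and $\mathrm H^\leftrightarrow$ has no edges. Proposition 2(3) gives $\tau=n$. ∎

If only the union of every $L$ consecutive graphs is strongly connected, the same proof gives $\tau=1$ for $R\ge(t+1)L$. In both cases one can take $p_{\mathrm V}=1$, so the agents need their indices, $n$ and $R$, but no knowledge of the graphs.

**Corollary 2 (All Tasks).** *Let Assumption 1 hold and let $\mathcal C=\mathcal C_t$. Exactly one of the following occurs.*

- *We have $\tau\ge2$, and every private averaging algorithm has at least twice the centralized error.*
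- *We have $\tau=1$, and the network can reproduce every efficient centralized differentially private mechanism. The output law is preserved up to negligible statistical distance, and the privacy guarantees hold in the sense of (1).*

*Proof.* Proposition 2(2) and Theorem 4 give the alternative. In the second case $\mathrm V$ covers every cell. Run Algorithm 1 with $B=\mathrm V$ and $f=\mathscr M(\mathbf d;\bigoplus_i u_i)$, where $\mathscr M$ is the mechanism and the $u_i$ are uniform seeds. Every agent outside $C$ is shielded. By Theorem 1, the view can be simulated from $d_C$, $u_C$ and the output, and $u_C$ is independent of that output. ∎

The need for two-way links observed in [1] is a real restriction when the released numbers are simply averaged.

**Proposition 3 (Linear Decoding).** *Let $R=1$, and suppose $\mathrm G(1)$ has no two-way link. If the releases are numbers and $x=\frac1n\sum_i y_i$, then $\mathcal P$-privacy against the eavesdropper implies $\mathrm{Err}\ge v(\mathcal P)/n$.*

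On a strongly connected graph of this kind, $\tau=1$ against the eavesdropper. The nonlinear decoding of Algorithm 2 therefore gains a full factor of $n$ over every one-round scheme that averages masked data.

Finally, consider a *fusion problem*, which has no release stage or public phase. The agents run any efficient protocol over $\mathrm G(1),\dots,\mathrm G(R)$, after which a given agent $o$ announces $x$. The transcript contains all messages and the announcement. Assume that every other agent has a journey to $o$.

**Proposition 4 (Fusion at a Deadline).** *Delete each link $(i,j)\in\mathrm E(r)$ for which $j\ne o$ and no journey from $j$ to $o$ starts after round $r$. Theorems 4 and 5 hold for the fusion problem, with $\tau$ computed from the remaining links.*

Propositions 3 and 4 are proved in Appendix D.

## 6 Case Studies

**Cycles.** Let $\mathcal C=\mathcal C_t$, and consider an undirected cycle with $R\ge1$ and $n\ge2R+2$. The influence graph joins agents at distance at most $R$. To disconnect it, one must delete two disjoint runs of $R$ consecutive agents. Hence $\tau=1$ for $t<2R$.

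A clique containing agent $0$ lies in $\{-R,\dots,R\}$. It contains at most one agent from each pair $\{a,a-R-1\}$, $1\le a\le R$, so its size is at most $R+1$. Giving weight $1/(R+1)$ to every run of $R+1$ agents is therefore an optimal fractional clique cover. By Proposition 2(3),
$$
\tau=\frac{n}{R+1}\qquad\text{for }t\ge2R.
$$

Table 1 lists the exact values for $n=10$, the network size of the main example in [1].

**Table 1.** Ratio $\tau$ of the optimal error to the centralized error on ten agents.

| Rounds $R$ | Undirected cycle | Directed cycle |
|---|---|---|
| 1 | $1$ if $t\le1$, otherwise $5$ | $1$ if $t=0$, otherwise $10$ |
| 2 | $1$ if $t\le3$, otherwise $10/3$ | $1$ if $t\le1$, otherwise $10$ |
| 3 | $1$ if $t\le5$, otherwise $5/2$ | $1$ if $t\le2$, otherwise $10$ |
| 4 | $1$ if $t\le7$, otherwise $2$ | $1$ if $t\le3$, otherwise $10$ |

The Laplace example in [1] has $\mu=5$ and $\epsilon=10$, so the centralized noise has scale $1/2$ and error $1/200$. At this privacy profile, two rounds on the undirected cycle achieve exactly $1/200$ against any three colluding agents. Against four, the optimum is $1/60$.

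**Sensor networks.** Consider the fusion problem on a fixed digraph $\mathrm G$, with $R\ge2n$ and $\emptyset\in\mathcal C$. The influence graph of the remaining links is the transitive closure of $\mathrm G$. Each component of $\mathrm G$ is thus a clique of $\mathrm H^\leftrightarrow$. By Proposition 2(1) and (3), $\tau$ is the number of components of $\mathrm G$. In particular, on an acyclic network, one-shot perturbation is optimal however long the agents communicate and whatever cryptography they use.

## 7 Conclusion

For the Gaussian and Laplace privacy profiles, the price of decentralizing private averaging is exactly the covering number (3). This holds for every directed, time-varying network and every family of curious coalitions. The same linear program describes both the noise that committees must generate and the variance that a replay attack forces on any algorithm.

Three questions remain. For a single privacy triple, the network-independent factor in Remark 3 is not closed in general. Agents who deviate from the algorithm are not covered. It is also open whether the optimum can be attained at a computational cost close to that of [1].

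## Appendix A. Proof of Theorem 1

**Correctness.** The string $m$ is public after Step 3. No key $z_{i,0}^{k,m[k]}$ is withheld. By induction on $h$, every lock with $b=m[k]$ can be opened. Level $n$ gives the labels of $m$ for every garbled circuit. Facts (F1) and (F2) then give $m'$ and $f(s_B)$.

**Propagation of vetoes.** Fix $C$. For each position $k$, define
$$
A_0(k)=\{i\notin C: i\text{ sees }k\},\qquad A_h(k)=\{i\notin C:\mathrm N[i]\cap A_{h-1}(k)\ne\emptyset\}.
$$
These sets increase with $h$, because $i\in\mathrm N[i]$.

Let $i$ be shielded, with component $K$. The member whose first message contains position $k$ lies in $B\subseteq\mathrm N[D(C,K)]$. Hence some $j\in D(C,K)$ sees $k$. There is a path of at most $n-1$ edges from $j$ to $i$ in $\mathrm H-C$. Therefore
$$
i\in A_n(k)\qquad\text{for every shielded }i\text{ and every }k. \tag{6}
$$

**Removing the wrong labels.** Write $\bar b_k=1-m[k]$. For $0\le h\le n$, let $\mathscr H_h$ be the view of $C$ with the following change. For all $k$, all $1\le h'\le h$ and all $i\in A_{h'}(k)$, the lock of $z_{i,h'}^{k,\bar b_k}$, if there is one, is replaced by a lock of the zero string. Thus $\mathscr H_0$ is the real view.

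We claim that $\mathscr H_{h-1}$ and $\mathscr H_h$ are indistinguishable. Consider the secret keys
$$
z_{j,h-1}^{k,\bar b_k},\qquad 1\le k\le\ell,\quad j\in A_{h-1}(k). \tag{7}
$$
Both experiments can be generated from the corresponding public keys alone. For $h=1$, the keys (7) are withheld in Step 4. For $h>1$, their locks have already been replaced. Their generating coins are absent from the view because $j\notin C$.

Take a lock that changes between the two experiments. It belongs to some $i\in A_h(k)$. Choose $j\in\mathrm N[i]\cap A_{h-1}(k)$. Generate all shares other than share $j$ uniformly, and let share $j$ be the XOR of these shares and the locked string. Only share $j$ then differs between the experiments. It is encrypted under the public key of one of the keys (7), with coins absent from the view because $i\notin C$.

The string $m$ is independent of all keys of Step 1. A reduction can therefore sample $m$ first, place challenge public keys in the positions (7), and generate everything else itself. Semantic security, applied to polynomially many ciphertexts, proves the claim.

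**Simulation.** By (6), the labels of a shielded member that enter $\mathscr H_n$ are only those of $m$. That member's garbling coins are absent from the view and independent of $m$. By (F1), its garbled circuit and these labels can be replaced by a simulation from $m_i'$.

Let $U$ be the set of unshielded members, so that $B\cap C\subseteq U$. The resulting view can be generated efficiently from $(m,m',s_U,r_U)$. Indeed, the circuits of members of $U$ are garbled as prescribed, and all keys, shares and encryptions use fresh coins. This also supplies the remaining tapes of $C$. By (F2), we may finally replace $(m,m',r_U)$ by its simulation from $s_U$ and $f(s_B)$. ∎

## Appendix B. Proofs of Theorems 2 and 3

Put $Z_B=\zeta_B+\gamma_B$. Independently for each $B$, couple $\zeta_B$ with $\xi_B\sim\nu_{p_B}$ as in (4). The variables $\gamma_B$ are independent of these pairs.

### B.1 Proof of Theorem 2

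Fix $C\in\mathcal C$, an agent $i\notin C$, and all data other than $d_i$. Let $K$ be the component of $i$ in $\mathrm H-C$. Let $\mathcal B_K\subseteq\mathcal B$ consist of the committees that cover $(C,K)$.

For $B\in\mathcal B_K$, every member of $B\cap K$ is shielded. Given their inputs, the copies of Algorithm 1 are independent, so Theorem 1 can be applied to them one at a time. The view of $C$ is thus indistinguishable from an efficient randomized function of:

- the outputs $f_B$ for $B\in\mathcal B_K$;
- the inputs $(s_{j,B},u_{j,B})$ with $j\notin K$ or $B\notin\mathcal B_K$.

Every $B\in\mathcal B_K$ has a seed that is not in this list. Hence the noises $Z_B$, $B\in\mathcal B_K$, are independent of the listed seeds and of all shares. The listed seeds and the shares of agents outside $K$ can be sampled without knowing $d_i$. Subtracting those shares from the outputs leaves a vector $w$ over $\mathbb Z_Q$, independent of those seeds and shares, with entries
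$$
\begin{aligned}
w_B&=\sum_{j\in B\cap K}s_{j,B}+Z_B &&(B\in\mathcal B_K),\\
w_{j,B}&=s_{j,B} &&(B\in\mathcal B\setminus\mathcal B_K,\ j\in B\cap K).
\end{aligned}
$$
The sum of its entries is
$$
\Sigma=\sum_{j\in K}q_j+\sum_{B\in\mathcal B_K}Z_B\pmod Q. \tag{8}
$$

Given the noises, $w$ is uniform among vectors with this sum. To see this, move a fixed amount from one share of an agent $j\in K$ to another of its shares. The law of the shares is unchanged, and the amount moves between the corresponding entries of $w$. Every entry contains a share of an agent of $K$. Any two agents of $K$ have shares in a common entry, since their pair belongs to $\mathcal B_K$. These moves therefore generate all translations of $w$ with sum zero. It follows that $w$ can be sampled from $\Sigma$ alone.

By (4), the integers
$$
q_i+\sum_{B\in\mathcal B_K}\zeta_B\qquad\text{and}\qquad\Big\lfloor\Lambda\Big(d_i+\sum_{B\in\mathcal B_K}\xi_B\Big)\Big\rfloor
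$$
have expected absolute difference at most $|\mathcal B|+2$. The sum (8) also contains an independent term $\gamma_B$, uniform on $2^\lambda$ consecutive integers. Replacing the first integer by the second thus changes the law of $\Sigma$ by at most $(|\mathcal B|+2)2^{-\lambda}$ in total variation.

Feasibility in (3) gives $\sum_{B\in\mathcal B_K}p_B\ge1$. Hence $\sum_{B\in\mathcal B_K}\xi_B$ has the law of $\xi+\xi'$, where $\xi\sim\nu$ and $\xi'$ is independent of $\xi$. The view is therefore indistinguishable from a randomized function of $d_i+\xi$ that has no other dependence on $d_i$. Inequality (2) is preserved by post-processing, which gives (1). ∎

### B.2 Proof of Theorem 3

Let $T=\sum_i q_i+\sum_{B\in\mathcal B}Z_B$, computed over the integers. By (4),
$$
T/\Lambda=nd^*+\sum_{B\in\mathcal B}\xi_B+e,\qquad \mathbb Ee^2=O(2^{-2\lambda}).
$$
The $\xi_B$ are independent and centered, with total variance $\tau\,\mathrm{Var}(\nu)$. Consequently,
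$$
\mathbb E|T/(n\Lambda)-d^*|^2\longrightarrow\tau\,\mathrm{Var}(\nu)/n^2.
$$

Markov's inequality gives $\mathbb P(|T|\ge Q/2)=O(2^{-2\lambda})$, and decoding errors have negligible probability. Outside these events, $x$ is the clipped value of $T/(n\Lambda)$. Once $\lambda\ge|d^*|$, clipping cannot increase the error, and $|x-d^*|\le2\lambda$ always holds. The exceptional events therefore contribute $o(1)$. ∎

## Appendix C. Proof of Theorem 4

### C.1 Estimating one datum

For an integer $a\ge1$, let $F_a=2^{-a}\mathbb Z\cap[-2^a,2^a)$, and let $X$ be uniform on $F_a$. Let $v_a$ be the infimum of $\mathbb E|M(X)-X|^2$ over randomized maps $M:F_a\to\mathbb R$ that satisfy
$$
\mathbb P(M(u)\in A)\le e^\epsilon\,\mathbb P(M(u')\in A)+\delta \tag{9}
$$
for all $(\mu,\epsilon,\delta)\in\mathcal P$, all $|u-u'|\le\mu$ and all Borel sets $A$.

**Lemma 1.** $\sup_a v_a\ge v(\mathcal P)$.

*Proof.* This is an averaging argument of Hunt–Stein type. We may assume that $\bar v=\sup_a v_a$ is finite. Choose $M_a$ satisfying (9) with mean-square error at most $\bar v+1/a$, and put $\xi_a=M_a(X)-X$.

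Fix a triple of $\mathcal P$, a dyadic rational $s$ with $|s|\le\mu$, and a continuous function $\varphi:\mathbb R\to[0,1]$. For large $a$, all but a fraction $|s|2^{-a-1}$ of the points $u\in F_a$ have $u+s\in F_a$. For these points, (9) gives
$$
\mathbb E\varphi(M_a(u)-u)\le e^\epsilon\,\mathbb E\varphi\big(M_a(u+s)-(u+s)+s\big)+\delta.
$$
Averaging over $u$ yields
$$
\mathbb E\varphi(\xi_a)\le e^\epsilon\,\mathbb E\varphi(\xi_a+s)+\delta+|s|2^{-a-1}.
$$

The second moments are bounded, so a subsequence of $(\xi_a)$ converges in law to some $\xi$ with $\mathbb E\xi^2\le\bar v$. In the limit,
$$
\mathbb E\varphi(\xi)\le e^\epsilon\,\mathbb E\varphi(\xi+s)+\delta.
$$
Dominated convergence extends this to every real $|s|\le\mu$. Continuous functions with values in $[0,1]$ approximate any Borel indicator in $L^1$ of the sum of the two laws. Hence (2) holds, and $v(\mathcal P)\le\bar v$. ∎

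### C.2 Replay

Fix $a$, and draw the data independently and uniformly from $F_a$. The variables $\omega_1,\dots,\omega_n$ are then independent and can be sampled efficiently.

**Lemma 2.** *Suppose $D\cap C=\emptyset$ and $\mathrm N[D]\subseteq S\subseteq D\cup C$. From the view of $C$, one can efficiently generate the transcript of an execution in which $\omega_S$ keeps its true value and $\omega_{\mathrm V\setminus S}$ is drawn afresh.*

*Proof.* Draw the fresh values. The new $\omega_j$ is now known for every $j\notin D$, since $S\setminus D\subseteq C$. The messages and release of an agent $i\in D$ depend only on $\omega_{\mathrm N[i]}$, which has not changed. They therefore equal the recorded ones.

Run the agents outside $D$ round by round, using the recorded messages and releases for the agents in $D$. By induction on the rounds, this produces the transcript of the new execution. ∎

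### C.3 The covering constraints

Let $Y$ be $nx$ clipped to $[-n2^a,n2^a]$, and put $W=Y-\sum_jd_j$. Clipping does not increase the error, and the data take finitely many values. Thus
$$
\limsup_{\lambda\to\infty}\mathbb EW^2\le n^2\,\mathrm{Err}. \tag{10}
$$

The Hoeffding decomposition [25] of a square-integrable function of independent variables gives mutually orthogonal terms $W_B$ such that
$$
W=\sum_{B\subseteq\mathrm V}W_B,\qquad \mathbb E[W\mid\omega_S]=\sum_{B\subseteq S}W_B\quad\text{for all }S\subseteq\mathrm V.
$$
Put $\pi_B(\lambda)=\mathbb EW_B^2$. We show that every cell satisfies
$$
\liminf_{\lambda\to\infty}\ \sum_{B\text{ covers }(C,K)}\pi_B(\lambda)\ge v_a. \tag{11}
$$

**The estimator.** Fix a cell and an agent $i\in K$. Write $D=D(C,K)$ and $N=\mathrm N[D]$. For $S\subseteq\mathrm V$, let $g_S=\mathbb E[Y\mid\omega_S]$. With $\bar d=\mathbb Ed_1$, define
$$
\hat d_i=g_N-g_{N\setminus K}+|K|\bar d-\sum_{j\in K\setminus\{i\}}d_j .
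$$
Then
$$
\hat d_i-d_i=\mathbb E[W\mid\omega_N]-\mathbb E[W\mid\omega_{N\setminus K}]=\sum_{B\text{ covers }(C,K)}W_B. \tag{12}
$$
By orthogonality, $\mathbb E|\hat d_i-d_i|^2$ is the sum in (11).

**Computing the estimator.** Every in-neighbor of $D$ outside $C$ belongs to $D$. Hence $N\subseteq D\cup C$, and Lemma 2 applies to $(D,N)$.

There is no edge from $K$ to $D\setminus K$, since the head of such an edge would belong to the component $K$. It follows that
$$
\mathrm N[D\setminus K]\subseteq N\setminus K\subseteq(D\setminus K)\cup C.
$$
Lemma 2 therefore also applies to $(D\setminus K,N\setminus K)$.

Averaging $Y$ over $\lambda$ independent replays estimates each of $g_N$ and $g_{N\setminus K}$ with mean-square error at most $n^2 4^a/\lambda$. Thus an efficient procedure, given the view of $C$ and the data other than $d_i$, computes $\hat d_i$ up to $o(1)$ in $L^2$.

**Applying privacy.** Fix a dyadic rational $\eta>0$. Clip the output of this procedure to $[-2^a,2^a]$ and round it to $\eta\mathbb Z$. Its root-mean-square error increases by at most $\eta$. Let $M_\lambda(u)$ be the result when $d_i=u$, with the other data still random.

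The maps $M_\lambda$ have fixed finite input and output sets. For each value of the other data, testing whether the result lies in a given set is an efficient test of the view. Apply (1) and average over the other data. This shows that $M_\lambda$ satisfies each inequality (9) up to an additive $o(1)$.

Choose a subsequence that attains the lower limit in (11), and a further subsequence along which the transition matrices of $M_\lambda$ converge. The limit satisfies (9) exactly. Therefore
$$
\sqrt{v_a}\le\liminf_{\lambda\to\infty}\Big(\sum_{B\text{ covers }(C,K)}\pi_B(\lambda)\Big)^{1/2}+\eta.
$$
Letting $\eta\to0$ proves (11).

**Completing the proof.** There are finitely many cells. For any $0<\theta<v_a$, the weights $\pi_B(\lambda)/\theta$ are thus feasible in (3) for all large $\lambda$. Hence
$$
\mathbb EW^2\ge\sum_{B\ne\emptyset}\pi_B(\lambda)\ge\tau\theta.
$$
By (10), $n^2\,\mathrm{Err}\ge\tau v_a$, which is trivial if $v_a=0$. Take the supremum over $a$ and apply Lemma 1. ∎

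## Appendix D. Proofs of Propositions 3 and 4

### D.1 Proof of Proposition 3

We may assume that the error is finite. Follow Appendix C with the unclipped value $Y=\sum_jy_j$, whose second moment is bounded for large $\lambda$. Fix $i$ and put $N=\mathrm N[i]$. Obtain $\omega'$ from $\omega$ by redrawing the coordinates outside $N$. Obtain $\omega''$ from $\omega'$ by also redrawing coordinate $i$.

The eavesdropper can compute $Y(\omega')-Y(\omega'')$. Since $R=1$, each message depends only on its sender's coordinate. Every message of the two executions is therefore either recorded or computable from fresh values. The releases fall into three cases.

- If $i\notin\mathrm N[j]$, then $y_j$ cancels in the difference.
- If $j$ is an out-neighbor of $i$, then $j\notin N$, because no link is two-way. Its coordinate is fresh, so both values of $y_j$ are computable.
- The value $y_i(\omega')$ is the recorded release, and $y_i(\omega'')$ is computable from the fresh coordinate $i$.

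Given $\omega$, this difference has mean $g_N-g_{N\setminus\{i\}}$. Its second moment is at most $4\mathbb EY^2$, so the average of $\lambda$ samples estimates that mean up to $o(1)$ in $L^2$. The proof of (11), with $K=\{i\}$, now gives
$$
\liminf_{\lambda\to\infty}\sum_{B:\ i\in B\subseteq\mathrm N[i]}\pi_B(\lambda)\ge v_a.
$$
A set $B$ that occurred for two different agents would give a two-way link. Summing over $i$ therefore yields $n^2\,\mathrm{Err}\ge nv_a$. Lemma 1 completes the proof. ∎

### D.2 Proof of Proposition 4

If a link into $j$ is deleted in round $r$, then $j\ne o$, and every link out of $j$ in a later round is also deleted. Messages on deleted links thus affect neither the remaining messages nor the announcement. Dropping them turns a fusion protocol into an algorithm on the remaining links, in which $o$ releases $x$. The error is unchanged, and each new view is an efficient function of the old view. Theorem 4 gives the lower bound.

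Conversely, run Algorithm 2 on the remaining links. An agent $j\ne o$ can form its release after the last round in which it has an incoming remaining link, or at the start if it has none. At that time it still has a journey to $o$. Forward the release along this journey. After round $R$, agent $o$ holds all releases and announces $x$. The added messages only repeat releases, which Theorem 2 already treats as public. Privacy and accuracy are therefore unchanged. ∎
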